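\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\def\inprob{\xrightarrow{p}}
\def\law{\xrightarrow{d}}

\begin{document}

\title{A Short Proof of the Limit Theorem\\ for the Determinant\\ of a Uniform Random Correlation Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform distribution is a standard model for a random correlation matrix, and the determinant measures how close such a matrix is to being singular. The authors of \cite{HaneaNane} showed that the determinant $D_d$ of a uniformly distributed $d\times d$ correlation matrix satisfies $D_d^{1/d}\to 1/e$ in probability. We give a short proof that starts from the definition. It consists of one step of Gaussian elimination, one integration by parts and Markov's inequality. No Gamma functions, vines or Wishart matrices are used, and Stirling's formula is replaced by the limit $(1+1/n)^n\to e$. The same proof covers densities proportional to $\det(R)^{\eta-1}$, for fixed $\eta>0$. For the uniform distribution we also obtain an explicit tail bound and recover the asymptotic normality of $\ln D_d$.

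\medskip
\noindent{\footnotesize {\bf Keywords}: random correlation matrix, determinant, Schur complement, Markov's inequality}
\end{abstract}

\section{Introduction}\label{intro}

The authors of \cite{Joe2006} and \cite{Lewandowski2009} showed how to sample a correlation matrix uniformly, by drawing independent partial correlations along a vine. Building on their work, the authors of \cite{HaneaNane} proved that the determinant $D_d$ of such a $d\times d$ matrix satisfies $D_d^{1/d}\inprob 1/e$. They write $D_d$ as a product over the edges of a vine and merge the factors by an identity for products of Beta variables. The first two moments of $D_d^{1/d}$ are then estimated by an asymptotic expansion for ratios of Gamma functions, followed by Stirling's formula.

A second proof goes through multivariate statistics. The density of a normalised Wishart matrix \cite[Theorem 5.1.3]{Muirhead1982} shows that a uniform correlation matrix is distributed as the Gram matrix of $d$ independent uniform unit vectors in $\mathbb{R}^{d+1}$; see \cite[Proposition 4]{Hansen2026}. The limit then follows from \cite[Theorem 3.1]{Rouault2007}, which rests on a Bartlett-type decomposition and on Binet's formula for the Gamma function.

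Both proofs arrive at a product of $d-1$ Beta variables whose distributions all change with $d$, and whose means are spread over the interval $(0,1)$. The constant $1/e$ has to be extracted from this product by asymptotic analysis. We work instead with factors $F_1,F_2,\ldots$ that do not depend on $d$ and that \emph{themselves} tend to $1/e$. The means of $F_n$ and $1/F_n$ are
\[
\left(1-\frac{1}{n+2}\right)^n \qquad\text{and}\qquad \left(1+\frac{1}{n-1}\right)^n \qquad (n\geq 2),
\]
and these two numbers are all that the proof needs.

The factorisation is not new. Our change of variables is the first level of the C-vine construction of \cite{Lewandowski2009}, and the resulting recursion for the volume is in \cite{Joe2006}. The factor $F_n$ collects the $n$ identically distributed terms of the double product in \cite[equation (2)]{HaneaNane}.\footnote{Numbered references to \cite{HaneaNane} are to its arXiv version.} The closest earlier statement is \cite[Proposition 5]{ForresterZhang}, which follows the hyperspherical parametrisation of \cite{Pourahmadi2015} and gives the moments of $D_d$, grouped in this way, in terms of Beta functions. We derive the factorisation directly, in a few lines. Our contribution is the observation that, in this form, it gives the limit theorem with no special functions and no error terms.

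Throughout, $\mathcal{E}_d$ is the set of real symmetric positive definite $d\times d$ matrices with unit diagonal. The entries above the diagonal identify it with a bounded open subset of $\mathbb{R}^{d(d-1)/2}$, and the uniform distribution is normalised Lebesgue measure on this set. Singular correlation matrices form a null set, so including them would change nothing. The set $\mathcal{E}_1$ is a single point, and $D_1=1$.

\section{Main Results}\label{main}

For $n\geq 1$, let $X_{n,1},\ldots,X_{n,n}$ have density proportional to $(1-x^2)^{(n-1)/2}$ on $(-1,1)$. Take all these variables to be independent, and put
\[
F_n=\prod_{i=1}^n\left(1-X_{n,i}^2\right).
\]

\begin{thm}\label{factor}
The determinant $D_d$ of a uniformly distributed matrix in $\mathcal{E}_d$ has the same distribution as $F_1F_2\cdots F_{d-1}$.
\end{thm}

\begin{proof}
Write a symmetric matrix of order $n+1$ with unit diagonal as
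\[
R=\begin{pmatrix}1&x^T\\ x&A\end{pmatrix},\qquad x\in\mathbb{R}^n.
\]
Clearing the first row and column shows that $\det R=\det(A-xx^T)$, and that $R$ is positive definite exactly when $A-xx^T$ is. The latter matrix has diagonal entries $1-x_i^2$. Rescaling it to have unit diagonal, we see that
\[
a_{ij}=x_ix_j+c_{ij}\sqrt{1-x_i^2}\sqrt{1-x_j^2}
\]
defines a bijection between matrices $R\in\mathcal{E}_{n+1}$ and pairs $(x,C)\in(-1,1)^n\times\mathcal{E}_n$. For fixed $x$, this map just shifts and scales each coordinate $c_{ij}$, $i<j$, and each index belongs to $n-1$ pairs. Hence
\begin{equation}\label{step}
\det R=\det C\,\prod_{i=1}^n(1-x_i^2),\qquad
dR=dC\,\prod_{i=1}^n(1-x_i^2)^{(n-1)/2}\,dx_i .
\end{equation}
The measure on the right is a product measure. So if $R$ is uniform, then $C$ is uniform, and $x$ is independent of $C$ and distributed as $(X_{n,1},\ldots,X_{n,n})$. Induction on $n$ finishes the proof.
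\end{proof}

\begin{thm}[Main Theorem]\label{mainth}
Let $D_d$ be the determinant of a uniformly distributed $d\times d$ correlation matrix. Then, as $d\to\infty$,
\[
D_d^{1/d}\inprob\frac1e .
\]
\end{thm}

\begin{proof}
Let $I(a)=\int_{-1}^1(1-x^2)^a\,dx$ for $a>-1$. Integrating the derivative of $x(1-x^2)^a$ over $(-1,1)$ gives Wallis' recurrence
\begin{equation}\label{wallis}
(2a+1)\,I(a)=2a\,I(a-1),\qquad a>0.
\end{equation}
Taking $a=\frac{n+1}{2}$ and $a=\frac{n-1}{2}$, we obtain, for $n\geq2$,
\begin{equation}\label{moments}
\begin{split}
E(F_n)&=\left[\frac{I\left(\frac{n+1}{2}\right)}{I\left(\frac{n-1}{2}\right)}\right]^n=\left(1-\frac1{n+2}\right)^n\longrightarrow\frac1e,\\
E(F_n^{-1})&=\left[\frac{I\left(\frac{n-3}{2}\right)}{I\left(\frac{n-1}{2}\right)}\right]^n=\left(1+\frac1{n-1}\right)^n\longrightarrow e.
\end{split}
\end{equation}
Put $Q_d=F_2\cdots F_{d-1}$. The factors are independent, and the geometric means of a convergent positive sequence have the same limit as the sequence. Therefore $[E(Q_d)]^{1/d}\to1/e$ and $[E(Q_d^{-1})]^{1/d}\to e$. For $0<u<1/e<v$, Markov's inequality now gives
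\[
P\left(Q_d^{1/d}\geq v\right)\leq v^{-d}E(Q_d)\to0,\qquad
P\left(Q_d^{1/d}\leq u\right)\leq u^{d}E(Q_d^{-1})\to0.
\]
Thus $Q_d^{1/d}\inprob1/e$. The remaining factor $F_1$ is positive and does not depend on $d$, so $F_1^{1/d}\to1$. Theorem \ref{factor} completes the proof.
\end{proof}

\begin{remark}
By \eqref{moments}, the nonnegative variable $eF_n+(eF_n)^{-1}-2$ has mean tending to $0$, so $F_n\inprob 1/e$. This explains the constant: each additional dimension multiplies the determinant by about $1/e$.
\end{remark}

\noindent The extension in \cite[Corollary 3]{HaneaNane} to the family of densities studied in \cite{Joe2006,Lewandowski2009} needs only a change of exponent. The details are in the Appendix.

\begin{cor}\label{eta}
Fix $\eta>0$, and let $D_d$ be the determinant of a random matrix with density proportional to $\det(R)^{\eta-1}$ on $\mathcal{E}_d$. Then $D_d^{1/d}\inprob1/e$ as $d\to\infty$.
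\end{cor}

\section{Spin-off Results}\label{spinoff}

The proof of the Main Theorem is complete, and does not depend on anything that follows. The same two moments also give a bound in every dimension, which is proved in the Appendix.

\begin{prop}\label{tail}
Under the uniform distribution on $\mathcal{E}_d$, for all $d\geq2$ and $t>0$,
\[
P\left(\left|\ln D_d+d-2\right|\geq t\right)\leq 2d\,e^{-t/2}.
\]
\end{prop}

\noindent For $t=6\ln d$ these bounds are summable, so the Borel--Cantelli lemma strengthens Theorem \ref{mainth} as follows.

\begin{cor}
Let uniformly distributed matrices $R_d\in\mathcal{E}_d$, $d\geq 2$, be defined on a common probability space, with any joint distribution. Then, almost surely, $(\det R_d)^{1/d}=1/e+O\left(\frac{\ln d}{d}\right)$.
\end{cor}

\section{The Logarithm of the Determinant}\label{logdet}

The authors of \cite{HaneaNane} also study the fluctuations of $Y_d=\ln D_d$; for Gram matrices, see \cite[Theorem 3.2]{Rouault2007}. Their central limit theorem can be recovered from Theorem \ref{factor} and \eqref{wallis} as well.\footnote{In Theorem 4 of the arXiv version of \cite{HaneaNane}, the logarithmic centring term is printed with a plus sign. The minus sign used here agrees with the expansion of $E(Y_d)$ in that paper.}

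\begin{thm}[Asymptotic normality]\label{clt}
Under the uniform distribution on $\mathcal{E}_d$, as $d\to\infty$,
\[
\frac{Y_d+d-\frac12\ln d}{\sqrt{2\ln d}}\law N(0,1).
\]
\end{thm}

\begin{proof}
The function $\varphi=\ln I$ is smooth on $(-1,\infty)$, and convex by H\"older's inequality. By \eqref{wallis},
\[
\varphi(a+1)-\varphi(a)=\ln\frac{a+1}{a+\frac32}.
\]
This tends to $0$ as $a\to\infty$, so convexity forces $\varphi'(a)\to0$. Differentiating the identity and summing over $a,a+1,\ldots$ gives, as $a\to\infty$,
\begin{align*}
-\varphi'(a)&=\sum_{k\geq0}\frac{1}{2(a+k+1)(a+k+\frac32)}\\
&=\sum_{k\geq0}\frac{1}{2(a+k+\frac34)(a+k+\frac74)}+O(a^{-3})
=\frac{1}{2a+\frac32}+O(a^{-3}).
\end{align*}
Here the two denominators differ by a constant, and the second series telescopes. Since $\ln E(F_n^s)=n\left[\varphi\left(\frac{n-1}{2}+s\right)-\varphi\left(\frac{n-1}{2}\right)\right]$, it follows that
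\[
\frac{\partial}{\partial s}\ln E(F_n^s)=-1+\frac{\frac12+2s}{n}+O(n^{-2}),
\]
uniformly in $|s|\leq\frac12$. After enlarging the implied constant, this holds for all $n\geq1$, because $\varphi'$ is bounded on $[-\frac12,\infty)$. Integrating from $0$ to $s$ and summing over $n<d$, we obtain
\[
\ln E\left(e^{sY_d}\right)=-sd+\left(\frac s2+s^2\right)\ln d+O(|s|),
\]
uniformly in $d\geq2$ and $|s|\leq\frac12$. Take $s=u/\sqrt{2\ln d}$. The moment generating function of the normalised variable then converges to $e^{u^2/2}$ for every real $u$. Convergence of moment generating functions on an interval around $0$ to that of a given distribution implies convergence to that distribution \cite{Curtiss1942}.
\end{proof}

\section{Discussion}

Eliminating the first variable of a uniform correlation matrix, and rescaling, leaves a uniform correlation matrix of one dimension less. The determinant is therefore a partial product of one fixed sequence of independent variables. This is what shortens the proof: the limit is read off from a single factor, so no estimate has to be made uniform over a triangular array of Beta variables. Using the moments of orders $1$ and $-1$, rather than $1/d$ and $2/d$, keeps the computation rational. The vine identity, the product rule for Beta variables, the Wishart density and the asymptotics of the Gamma function are then all unnecessary.

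\section{Appendix}

\begin{proof}[Proof of Corollary \ref{eta}]
By \eqref{step},
\[
\det(R)^{\eta-1}\,dR=\det(C)^{\eta-1}\,dC\,\prod_{i=1}^n(1-x_i^2)^{\eta-1+(n-1)/2}\,dx_i .
\]
This is again a product measure, and it is finite by induction, as all the exponents exceed $-1$. So Theorem \ref{factor} holds when the exponent $\frac{n-1}{2}$ in the density of $X_{n,i}$ is replaced by $\eta-1+\frac{n-1}{2}$. For $n\geq3$ the new exponent is positive, and \eqref{wallis} gives
\[
E(F_n)=\left(1-\frac{1}{n+2\eta}\right)^n\to\frac1e,\qquad
E(F_n^{-1})=\left(1+\frac{1}{n+2\eta-3}\right)^n\to e.
\]
The proof of Theorem \ref{mainth} now applies with $Q_d=F_3\cdots F_{d-1}$, and with $F_1F_2$ in place of $F_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tail}]
By \eqref{moments} and the inequalities $(1+\frac1m)^m\leq e\leq(1+\frac1m)^{m+1}$, for $n\geq2$,
\[
E(eF_n)\leq\left(\frac{n+2}{n+1}\right)^2,\qquad E\left[(eF_n)^{-1}\right]\leq\frac{n}{n-1}.
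\]
The products of these bounds over $n=2,\ldots,d-1$ telescope to $\left(\frac{d+1}{3}\right)^2$ and $d-1$. Moreover, $F_1\leq1$ and $E(F_1^{-1/2})=\frac12I(-\frac12)=\frac\pi2$. Put $Z=e^{d-2}F_1Q_d$, which is distributed as $e^{d-2}D_d$. By independence and the Cauchy--Schwarz inequality,
\[
E\left(e^{|\ln Z|/2}\right)\leq E(Z^{1/2})+E(Z^{-1/2})\leq\frac{d+1}{3}+\frac\pi2\sqrt{d-1}\leq2d.
\]
Markov's inequality gives the stated bound.
\end{proof}

\end{document}
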